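# On the Additions of Supercoercive Convex Functions on Banach Spaces: a Classification without Covariance

Claude

*Autonomous unpublished manuscript*

On a real Banach space of dimension at least two, consider the supercoercive convex functions that are bounded on bounded sets. We determine all associative, order preserving, non-idempotent operations on these functions for which taking $n$-fold sums is an order automorphism for every $n$. No covariance, continuity or commutativity is assumed. Up to an affine change of coordinates, one obtains the partial epi-sums, the partial level sums and two further families of partial additions; two of the four families carry an entropy parameter.

## 1. Introduction

This paper deals with the problem of finding all the ways of adding two convex functions. Besides the ordinary sum, one has the epi-sum and the level sum,

$$(f\underset{e}{+}g)(x)=\inf_{x_1+x_2=x}\big(f(x_1)+g(x_2)\big),\qquad (f\underset{t}{+}g)(x)=\inf_{x_1+x_2=x}\big(f(x_1)\vee g(x_2)\big),$$

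where $\vee$ stands for the maximum. Traoré and Volle ([10], see also [8]) have shown that the duality theory of the second operation runs parallel to that of the first. Both belong to the eight operations which Rockafellar obtains by partial addition of the cones generated by the epigraphs ([7], Section 5): some coordinates are added, and the others are required to agree. We ask what singles out this construction, and whether it misses anything.

Throughout, $X$ is a real Banach space with $\dim X\ge2$. We denote by $\mathcal C(X)$ the set of convex functions $f:X\to\mathbb R$ which are bounded on bounded sets and supercoercive, that is, $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. A binary operation $\oplus$ on $\mathcal C(X)$ is called an *addition* if:

- **(A1)** it is associative;
- **(A2)** $f_1\le f_2$ and $g_1\le g_2$ imply $f_1\oplus g_1\le f_2\oplus g_2$;
- **(A3)** for every $n$, the map $T_nf=f\oplus\dots\oplus f$ ($n$ terms) is onto, and $T_nf\le T_ng$ implies $f\le g$;
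- **(A4)** $f\oplus f\ne f$ for at least one $f$.

Condition (A3) says that functions and inequalities can be divided by $n$. The four conditions involve only the order of $\mathcal C(X)$.

To describe the solutions, let $X=Y\times Z$ be a decomposition into two closed subspaces, one of which may be $\{0\}$, and let $\kappa\ge0$. Put

$$\bar s=1-s,\qquad \eta(s)=s\log s+\bar s\log\bar s,\qquad \alpha\vee_\kappa\beta=\max_{0\le s\le1}\big(s\alpha+\bar s\beta-\kappa\eta(s)\big).$$

Thus $\vee_0=\vee$, and for $\kappa>0$ one has the classical formula $\alpha\vee_\kappa\beta=\kappa\log(\exp(\alpha/\kappa)+\exp(\beta/\kappa))$. Define $(f\boxplus g)(y,z)$ by one of the expressions

$$\inf_{y_1+y_2=y}\ \big(f(y_1,z)+g(y_2,z)\big),\tag{1}$$

$$\inf_{y_1+y_2=y}\ \big(f(y_1,z)\vee_\kappa g(y_2,z)\big),\tag{2}$$

$$\inf_{0<s<1,\ sz_1+\bar sz_2=z}\ \big(sf(y/s,z_1)+\bar sg(y/\bar s,z_2)+\kappa\eta(s)\big),\tag{3}$$

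$$\inf_{0<s<1,\ sz_1+\bar sz_2=z}\ \big(sf(y/s,z_1)\vee\bar sg(y/\bar s,z_2)\big).\tag{4}$$

Our main result (Theorem 6.1) is that *every addition on $\mathcal C(X)$ is one of these operations, after translating the variable and adding a fixed affine function.* So the complemented subspaces of $X$, the entropy, and commutativity all come out of (A1)–(A4). In particular, the level sum is the only addition with $f\oplus f=f(\cdot/2)$. None of the four conditions can be dropped (Section 7). We do not treat dimension one, nor functions with infinite values.

The closest earlier results concern convex sets in $\mathbb R^n$. Gardner, Hug and Weil ([3]) characterize the $L_p$ additions of symmetric compact convex sets by continuity, associativity and $GL(n)$ covariance. Milman and Rotem ([6]) characterize $p$-additions among monotone associative operations with a neutral element on closed convex sets containing the origin. They assume either that repeated addition is a dilation or, among other conditions, that subspaces are preserved. For functions, Gardner and Kiderlen ([4]) classify mainly pointwise operations. In each case some hypothesis ties the operation to the points or to the linear structure of the underlying space.

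Here that link has to be recovered from the order. We start from the description of order automorphisms due to Artstein-Avidan and Milman ([1]) and, in Banach spaces, to Iusem, Reem and Svaiter ([5]), which we adapt to $\mathcal C(X)$. We then extend $\oplus$ to points and segments and compute the sum of two points; the idea of combining associativity with half-spaces is inspired by [6]. This gives one inequality between $\oplus$ and $\boxplus$. The opposite one is obtained through Fenchel conjugacy.

We set $e=(0,1)\in X\times\mathbb R$. The linear part of an affine map $A$ is denoted by $A'$. For $K\subset X\times\mathbb R$, the notation $f\prec K$ means that $f(x)<\alpha$ for all $(x,\alpha)\in K$; it is also used for single points. The conjugation $f\mapsto f^*$ is an order reversing bijection from $\mathcal C(X)$ onto the set $\mathcal C_*(X^*)$ of weak* l.s.c. members of $\mathcal C(X^*)$. Three classical results will be needed.

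**Theorem 1.1.**

(i) (See [2].) *If $F,G$ are real-valued continuous convex functions on a Banach space, then $(F+G)^*=F^*\underset{e}{+}G^*$.*

(ii) ([9].) *Let $C$ be a convex subset of a normed space, and let $\Psi:C\times[0,1]\to\mathbb R$ be continuous, convex in the first variable and concave in the second. Then $\inf_C\sup_{[0,1]}\Psi=\sup_{[0,1]}\inf_C\Psi$.*

(iii) (See [5].) *A bijection of a real vector space of dimension at least two which maps segments onto segments is affine.*

## 2. The Four Partial Additions and Their Conjugates

For $\gamma\neq0$ and $\kappa\ge0$, consider the two types of groups $(T_t)_{t>0}$ acting on $Y\times Z\times\mathbb R$:

$$\text{(I)}\quad T_t(y,z,\alpha)=(t^\gamma y,z,t^\gamma\alpha),\qquad\qquad\text{(II)}\quad T_t(y,z,\alpha)=(t^\gamma y,z,\alpha+\kappa\gamma\log t).$$

They act on functions through the epigraphs. To each group we attach a subspace $W$ and, when $|\gamma|=1$, an operation $\boxplus$:

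| type | sign of $\gamma$ | $W$ | $\boxplus$ |
|---|---|---|---|
| I | $+$ | $Y\times\{0\}\times\mathbb R$ | (1) |
| II | $+$ | $Y\times\{0\}\times\{0\}$ | (2) |
| II | $-$ | $\{0\}\times Z\times\mathbb R$ | (3) |
| I | $-$ | $\{0\}\times Z\times\{0\}$ | (4) |

**Proposition 2.1.** *The operations* (1)–(4) *are additions, except* (2) *and* (3) *when $Y=\{0\}$ and $\kappa=0$. The $n$-fold sum of $f$ is $T_nf$, and*

$$(f\boxplus g)(x)=\inf\{\alpha:\ (x,\alpha)=v+sk,\ k\in W,\ f\prec T_s(v+k),\ g\prec T_{\bar s}v\},\tag{5}$$

*where $v\in X\times\mathbb R$ and $s\in(0,1)$ is rational.*

**Proof.** The formulas make sense for $n$ functions, with $\sum y_i=y$, or with positive weights $s_i$ of sum one, $\sum s_iz_i=z$, and the entropy $\sum s_i\log s_i$. Every bracketing yields this $n$-ary formula, which gives (A1). Condition (A2) is clear.

The expression to be minimized is jointly convex in $(y_i,z)$, respectively in $(y,s_i,s_iz_i)$. Hence the infimum is convex. If all the functions equal $f$, averaging over permutations shows that it is attained at $y_i=y/n$, respectively at $s_i=1/n$, $z_i=z$. Its value is then $T_nf$. This gives (A3), and (A4) outside the excepted cases. Moreover, $f\boxplus g$ lies between $T_2h$ and $T_2(f\vee g)$, where $h\in\mathcal C(X)$ is the convex hull of $\min(f,g)$. So $f\boxplus g\in\mathcal C(X)$.

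With real $s$, formula (5) is a rewriting of the definitions. For (1), the points $T_s(v+k)$ and $T_{\bar s}v$ are arbitrary points with the same $z$, and $v+sk$ is obtained by adding their other coordinates. For (2), use that $\alpha_1\vee_\kappa\alpha_2<\alpha$ if and only if $\alpha_1<\alpha+\kappa\log s$ and $\alpha_2<\alpha+\kappa\log\bar s$ for some $s$. For (3) and (4), write $v+k=(y,z_1,\alpha_1)$ and $v=(y,z_2,\alpha_2)$, with $\alpha_1=\alpha_2$ in case (4). Finally, for fixed $(x,\alpha)$ and $k$ the conditions in (5) are open in $s$, so rational $s$ suffice. $\square$

The next computation uses the minimax argument of [10], Lemma 4.1.

**Lemma 2.2.** *For $f,g\in\mathcal C(X)$ one has $(f\boxplus g)^*=f^*\boxplus g^*$, where the operation on the right is chosen as follows.*

- *To* (1) *and* (4) *for $(Y,Z)$ correspond* (1) *and* (4) *for $(Z^*,Y^*)$.*
- *To* (2) *and* (3) *for $(Y,Z,\kappa)$ correspond* (3) *and* (2) *for $(Y^*,Z^*,\kappa)$.*

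**Proof.** Let $(p,q)\in Y^*\times Z^*$. For (1), apply Theorem 1.1(i) to $F(z)=\inf_y(f(y,z)-\langle p,y\rangle)$ and to the analogous function $G$.

For (2), insert the definition of $\vee_\kappa$ and apply Theorem 1.1(ii). The conjugate becomes the infimum over $s\in[0,1]$ of a convex function of $s$. For $0<s<1$, case (1) applied to $sf$ and $\bar sg$ shows that this function equals

$$\inf_{sq_1+\bar sq_2=q}\big(sf^*(p/s,q_1)+\bar sg^*(p/\bar s,q_2)\big)+\kappa\eta(s).$$

By convexity, the endpoints $s=0,1$ do not affect the infimum.

For (3) and (4), fix $s$ and apply the two preceding cases, with $Y$ and $Z$ exchanged, to $sf(\cdot/s)$ and $\bar sg(\cdot/\bar s)$. The conjugates of these functions are $sf^*$ and $\bar sg^*$. We find that $(f\boxplus g)^*(p,q)$ equals, respectively,

$$\sup_{0<s<1}\ \inf_{p_1+p_2=p}\big(sf^*(p_1,q)+\bar sg^*(p_2,q)-\kappa\eta(s)\big),$$

$$\sup_{0<s<1}\ \inf_{0<\sigma<1,\ p_1+p_2=p}\big(s\,\sigma f^*(p_1/\sigma,q/\sigma)+\bar s\,\bar\sigma g^*(p_2/\bar\sigma,q/\bar\sigma)\big).$$

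By concavity we may include $s=0,1$, and Theorem 1.1(ii) concludes the proof. $\square$

## 3. Multiples of a Function and Sums of Sets

The following lemma is the analogue for $\mathcal C(X)$ of the theorems of [1] and [5]. After its first step, the proof follows their method.

**Lemma 3.1.** *Every order automorphism $T$ of $\mathcal C(X)$ is induced, through the epigraphs, by a unique map $(x,\alpha)\mapsto(Sx,\tau\alpha+\ell(x))$, where $S$ is an affine homeomorphism, $\tau>0$, and $\ell$ is continuous and affine.*

**Proof.** Let $\mathcal B$ be the set of convex functions bounded on bounded sets. Each $h\in\mathcal B$ is the pointwise infimum of $\mathcal F_h=\{f\in\mathcal C(X):f\ge h\}$. The set $\mathcal F_h$ is a nonempty proper upper subset of $\mathcal C(X)$. It contains the greatest lower bound of each of its nonempty subfamilies that is bounded below in $\mathcal C(X)$.

Conversely, let $\mathcal F$ have these properties. It is directed downwards, so its pointwise infimum $h$ belongs to $\mathcal B$ or is identically $-\infty$. If $f\in\mathcal C(X)$ and $f\ge h$, then $f=\inf_{g\in\mathcal F}(f\vee g)\in\mathcal F$. Hence $h\in\mathcal B$ and $\mathcal F=\mathcal F_h$. The sets $\mathcal F_h$ are thus characterized by the order, and $T$ extends to an order automorphism of $\mathcal B$.

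The continuous affine functions are the members of $\mathcal B$ whose minorants form a chain, so $T$ permutes them. The segment joining two of them is an order interval if they are comparable. Otherwise it is the set of maximal affine minorants of their maximum. By Theorem 1.1(iii), $T$ acts affinely on the affine functions. Also, $\tau=T1-T0$ is a positive constant.

Fix $x\in X$ and $c\in\mathbb R$. Let $h\in\mathcal B$ be the supremum of the continuous affine functions $\ell\le T(\|\cdot\|)$ with $\ell(x)\le c$. Then

$$\{p\in X^*:\|p\|\le1,\ (Tp)(x)\le c\}=\{p\in X^*:p\le T^{-1}h\}$$

is weak* closed. So the affine function $p\mapsto(Tp)(x)$ is weak* l.s.c. on the dual ball, and by symmetry it is weak* continuous there. By the Banach–Dieudonné theorem, its linear part is the evaluation at a point of $X$, which we write $\tau Rx$.

We obtain $T\ell=\tau\,\ell\circ R+T0$ for all continuous affine $\ell$. Since $p\circ R$ is continuous and affine for each $p\in X^*$, so is $R$. The same argument for $T^{-1}$ shows that $R$ is invertible. Taking suprema gives $Tf=\tau f\circ R+T0$ for all $f$. Uniqueness holds because each half-line $v+\mathbb R_+e$ is an intersection of epigraphs. $\square$

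From now on $\oplus$ is an addition. Since $T_{mn}=T_mT_n$, the formula $T_{m/n}=T_mT_n^{-1}$ defines an action of the positive rationals, and

$$T_af\oplus T_bf=T_{a+b}f.\tag{6}$$

Indices of $T$ are rational whenever $\oplus$ is involved. By Lemma 3.1 we may write

$$T_t(x,\alpha)=(S_tx,\tau_t\alpha+\ell_t(x)).$$

The formula $f^*\oplus g^*=(f\oplus g)^*$ defines an operation on $\mathcal C_*(X^*)$ which satisfies (A1)–(A4). Its maps $T_t$ have the same form, with weak* continuous $S_t$ and $\ell_t$. We call the pairs $(X,\mathcal C(X))$ and $(X^*,\mathcal C_*(X^*))$ the two *sides*, and write $(E,\mathcal D)$ for either of them. Affine functions are understood to be continuous on $X$, and weak* continuous on $X^*$.

Let $\mathcal K$ be the family of closed convex sets $K\subset E\times\mathbb R$, possibly empty, such that $K+\mathbb R_+e=K$ and $K\subset Q\times[c,\infty)$ for some norm compact $Q$ and some $c\in\mathbb R$. It contains the sets

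$$[v_1,\dots,v_n]_+=\operatorname{conv}\{v_1,\dots,v_n\}+\mathbb R_+e.$$

For $K,L\in\mathcal K$ we define

$$K\oplus L=\bigcap\{\operatorname{epi}(f\oplus g):\ f,g\in\mathcal D,\ f\prec K,\ g\prec L\}.$$

This set is closed and convex, and it increases with $K$ and $L$. In such sums a point $v$ stands for $[v]_+$.

**Lemma 3.2.** *On either side, the following hold for $K,L\in\mathcal K$.*

(a) *$T_{a+b}v\in T_av\oplus T_bv$ for every point $v$.*

(b) *If $C$ is closed and convex, $K\subset T_aC$ and $L\subset T_bC$, then $K\oplus L\subset T_{a+b}C$. In particular, $K\oplus L\in\mathcal K$.*

(c) *If $v_n\in u_n\oplus w_n$ and $(u_n,w_n,v_n)\to(u,w,v)$, then $v\in u\oplus w$. The same holds when one summand is a fixed member of $\mathcal K$.*

(d) *If $v\in K\oplus L$ and $r>0$, then $T_{1+2r}v\in(T_rv\oplus K)\oplus(L\oplus T_rv)$.*

**Proof.** (a) If $f\prec T_av$ and $g\prec T_bv$, then $h=T_{1/a}f\vee T_{1/b}g\prec v$, and $f\oplus g\le T_{a+b}h$ by (6).

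(b) We may take for $C$ the closed convex hull of $T_{1/a}K\cup T_{1/b}L$, which belongs to $\mathcal K$. Its truncations $C\cap\{\alpha\le c\}$ are compact, so $C$ is the intersection of the epigraphs of the affine functions $\ell\prec C$. For such an $\ell$ and small $\varepsilon>0$, we still have $h=\ell+\varepsilon\|\cdot\|^2\prec C$. Then $T_ah\prec K$ and $T_bh\prec L$, whence $K\oplus L\subset\operatorname{epi}T_{a+b}h\subset T_{a+b}(\operatorname{epi}\ell)$.

(c) If $f\prec u$, then $f\prec u_n$ for large $n$. The same holds for the other summand, and epigraphs are closed.

(d) We first show that, for all $K,L\in\mathcal K$ and $h\in\mathcal D$,

$$h\prec K\oplus L\quad\Longrightarrow\quad h\le f\oplus g\ \text{ for some } f\prec K,\ g\prec L.\tag{7}$$

Let $Q$ be a nonempty compact convex set containing the projections on $E$ of $T_2K$ and $T_2L$. For each $x\in Q$ there are $f\prec K$ and $g\prec L$ with $(f\oplus g)(x)>h(x)$. Using compactness and finite maxima, we find $f_1\prec K$, $g_1\prec L$ and $\delta>0$ such that $f_1\oplus g_1>h$ wherever $\operatorname{dist}(\cdot,Q)<\delta$. For large $c$, the function

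$$f_0=T_{1/2}\big(h-c+c\,\delta^{-1}\operatorname{dist}(\cdot,Q)\big)\in\mathcal D$$

satisfies $f_0\prec K$ and $f_0\prec L$. Moreover, $f_0\oplus f_0\ge h$ wherever $\operatorname{dist}(\cdot,Q)\ge\delta$. So $f=f_0\vee f_1$ and $g=f_0\vee g_1$ prove (7).

Now let $h_1\prec T_rv\oplus K$ and $h_2\prec L\oplus T_rv$. By (7), $h_1\le m_1\oplus f$ and $h_2\le g\oplus m_2$, with $m_i\prec T_rv$, $f\prec K$ and $g\prec L$. The epigraph of $h=T_{1/r}m_1\vee(f\oplus g)\vee T_{1/r}m_2$ contains $v$. By associativity,

$$h_1\oplus h_2\le m_1\oplus(f\oplus g)\oplus m_2\le T_{1+2r}h.$$

Hence $T_{1+2r}v\in\operatorname{epi}(h_1\oplus h_2)$. $\square$

## 4. Normal Form of the Multiples

We begin by excluding translations and shears.

**Lemma 4.1.** *On neither side can one have $S_t=\mathrm{id}+(\log t)D$, with $D$ a nonzero affine map such that $D'\circ D=0$.*

**Proof.** Suppose the contrary, and choose $x_0$ with $x_1=Dx_0\ne0$. Then $D'x_1=0$ and $D'^2=0$. There is $x_2\notin\mathbb Rx_1$ with $D'x_2=\nu x_1$ for some real $\nu$: take it in $\ker D'$ if this kernel is larger than $\mathbb Rx_1$, and arbitrarily otherwise. After rescaling $x_2$, we have $|\nu|\le1/4$. On the plane of the points $x_0+\xi x_1+\chi x_2$,

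$$S_t(\xi,\chi)=(\xi+(1+\nu\chi)\log t,\ \chi).$$

All points and sets below lie over the strip $|\chi|\le1$ of this plane, and so do their sums. We use Lemma 3.2 throughout.

By (b), the sets $\emptyset\oplus K$ and $K\oplus\emptyset$ lie in $T_tK$ for every $t>1$, so they are empty. Next, let $u,w$ have different coordinates $\chi$. A point of $u\oplus w$ would belong to $[T_{1/s}u,T_{1/\bar s}w]_+$ for all $s$, with barycentric weights fixed by its coordinate $\chi$. Its coordinate $\xi$ would then be an unbounded function of $s$. Hence $u\oplus w=\emptyset$.

If $u\in v\oplus K$, then $T_3u\in(u\oplus v)\oplus(K\oplus u)$ by (d), so $u\oplus v\neq\emptyset$. Therefore every point of $v\oplus K$ has the same coordinate $\chi$ as $v$. The same is true of $K\oplus v$.

Take points $v_\pm$ over $(0,\pm1)$, and put

$$K=[T_2v_+,T_{1/2}v_-]_+,\qquad L=[T_{1/2}v_+,T_2v_-]_+.$$

By (a), $K\oplus L$ contains $T_{5/2}v_\pm$. It therefore contains their midpoint $v$, which lies over $(\log\frac52,0)$. The projections of $K$ and $L$ cross the line $\chi=0$ at $\xi=\pm\nu\log2<\log\frac65$.

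Let $G$ be the set of points over $\{\xi\le0,\ \chi=0\}$. Apply (b) with $a=\frac52$, $b=\frac65$, and $C$ the closed convex hull of $T_{1/a}v$ and $T_{1/b}K$. The part of $C$ over $\chi=0$ lies in $G$, so $v\oplus K\subset T_{37/10}G$. Likewise $L\oplus v\subset T_{37/10}G$. Now (d) and (b) give $T_3v\in T_{37/5}G$. This means $\frac{15}2\le\frac{37}5$, which is false. $\square$

By a *change of coordinates* we mean the transport of $\oplus$ by a map

$$\Phi f=f(\cdot+x_0)+\ell,\qquad x_0\in X,\ \ \ell\text{ affine}.\tag{8}$$

It preserves (A1)–(A4).

**Proposition 4.2.** *After a change of coordinates, the group $(T_t)$ on $X\times\mathbb R$ is of type* (I) *or* (II). *In type* (II) *with $Y=\{0\}$, one has $\kappa>0$ and may take $\gamma=\pm1$.*

**Proof.** By Lemma 3.2(a) and (b),

$$T_tv\in[T_av,T_bv]_+\qquad\text{for } a<t<b.\tag{9}$$

We shall use the elementary fact that a solution of $\theta(st)=\theta(s)+\theta(t)$ on the positive rationals which is bounded below on $[1,2]$ is a multiple of $\log$.

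*Suppose first that $S_2=\mathrm{id}$.* By (9), $S_t=\mathrm{id}$ for all $t$. Letting the height of $v$ tend to $\pm\infty$ in (9), we see that $\tau_t$ lies between $\tau_a$ and $\tau_b$. Hence $\tau_t=t^\gamma$.

If $\gamma\ne0$, then $T_2$ fixes a unique affine function, which is therefore fixed by all the $T_t$. Subtracting it gives type (I) with $Y=\{0\}$. If $\gamma=0$, then (9) gives $T_tf=f+(\log t)\ell$ with $\ell$ affine. On the dual side, $S_t$ is the translation by $(\log t)\ell'$. By Lemma 4.1, $\ell$ is constant, and by (A4) it is not zero. This is type (II) with $Y=\{0\}$.

*Suppose now that $D=S_2-\mathrm{id}\ne0$.* For $1\le t\le N$, (9) gives $S_tx-x=c(x)(S_Nx-x)$ with $0\le c(x)\le1$. The factor takes the same value at any two points not fixed by $S_N$. Indeed, apply a functional which vanishes on neither of the two vectors $S_Nx-x$. On the line through the two points, $c$ becomes a bounded quotient of affine functions, hence a constant.

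It follows that $S_t=\mathrm{id}+c_tD$ for $t\ge1$, with $c_t$ nondecreasing, $c_1=0$ and $c_2=1$. The group law gives $D'\circ D=\rho D$ for some $\rho\in\mathbb R$, and

$$c_{st}=c_s+c_t+\rho c_sc_t.$$

If $\rho=0$, then $c_t=\log_2t$, contrary to Lemma 4.1. So $\rho\ne0$. The function $1+\rho c_t$ is monotone and multiplicative, and it does not vanish because $S_t$ is injective. Hence it equals $t^\gamma$ with $\gamma\ne0$. Move the origin to the zero $-\rho^{-1}D0$ of $D$. Then $\rho^{-1}D$ is a continuous linear projection. If $Y\ne\{0\}$ is its range and $Z$ its kernel, we have $S_t(y,z)=(t^\gamma y,z)$.

Now (9) says that the height of $T_tv$ is a concave function of $t^\gamma$, first when $y\ne0$, and then for all $v$ by continuity. Replacing $v$ by $\lambda v$ and letting $\lambda\to\pm\infty$, we see that $T_t'$ is affine in $t^\gamma$. Thus $T_t'=\mathrm{id}+(t^\gamma-1)P$, and the group law gives $P^2=P$. Write

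$$P(y,z,\alpha)=(y,0,\omega\alpha+p(y)+q(z)).$$

Then either $\omega=1$ and $p=0$, or $\omega=0$ and $q=0$. With the new height $\alpha+q(z)$, respectively $\alpha-p(y)$, we obtain

$$T_t(y,z,\alpha)=(t^\gamma y,z,t^{\omega\gamma}\alpha+\theta(t)).$$

If $\omega=1$, the commuting maps $\alpha\mapsto t^\gamma\alpha+\theta(t)$ have a common fixed point, and moving it to $0$ gives type (I). If $\omega=0$, then $\theta(st)=\theta(s)+\theta(t)$ and $\theta$ is concave in $t^\gamma$. Hence $\theta(t)=\kappa\log t^\gamma$ with $\kappa\ge0$. $\square$

**Remark 4.3.** Conjugation turns type (I) with data $(Y,Z,\gamma)$ into type (I) with data $(Z^*,Y^*,\gamma)$. It turns type (II) with data $(Y,Z,\gamma,\kappa)$ into type (II) with data $(Y^*,Z^*,-\gamma,\kappa)$. For $|\gamma|=1$, this agrees with the correspondence of Lemma 2.2.

## 5. On the Sum of Two Points

We work on either side, with $(T_t)$ in the form given by Proposition 4.2 or Remark 4.3. The letters $Y,Z,\gamma,W$ refer to that side. In view of (5), our goal is the property

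$$v+sk\in T_s(v+k)\oplus T_{\bar s}v\qquad(v\in E\times\mathbb R,\ k\in W,\ 0<s<1).\tag{P}$$

For an affine function $\ell$ we put

$$H=\operatorname{epi}\ell,\qquad d(x,\alpha)=\alpha-\ell(x),\qquad\dot d(v)=\frac{\partial}{\partial t}\,d(T_tv)\Big|_{t=1}.$$

The function $\dot d$ is affine. The first lemma produces a point of contact between a sum and a hyperplane, and the second one locates it.

**Lemma 5.1.** *Let $K_n,L\in\mathcal K$ with $K_n\subset T_aH$ and $L\subset T_bH$. Suppose that $T_{a+b}u_n\in K_n\oplus L$, where $u_n\to u\in\partial H$ and $\dot d(u)\ne0$. Then $L\oplus T_ru$ meets $T_{b+r}(\partial H)$ for every $r>0$.*

**Proof.** By Lemma 3.2(b), we have $u_n\in H$, $T_ru_n\oplus K_n\subset T_{a+r}H$ and $L\oplus T_ru\subset T_{b+r}H$. Suppose that the conclusion fails. We claim that

$$L\oplus T_ru_n\subset T_{b+r+\varepsilon}H\qquad\text{for all large } n \text{ and small } |\varepsilon|.$$

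Otherwise there are points violating this inclusion, with $n\to\infty$ and $\varepsilon\to0$. By (b) they lie in a fixed member of $\mathcal K$, and their heights are bounded above. By (c), a cluster point belongs to $L\oplus T_ru$. It is not interior to $T_{b+r}H$, contrary to our supposition.

By Lemma 3.2(d) and (b),

$$T_{a+b+2r}u_n\in(T_ru_n\oplus K_n)\oplus(L\oplus T_ru_n)\subset T_{a+b+2r+\varepsilon}H.$$

Letting $n\to\infty$, we get $d(T_tu)\ge0$ for all $t$ near $1$. This contradicts $d(u)=0\ne\dot d(u)$. $\square$

**Lemma 5.2.** *Let $u,v,w\in\partial H$ with $u\ne w$, and let $d(q)>0$. Suppose that $T_{a+b}v$ belongs to the sum of $T_au$ and $T_b[w,q]_+$, taken in either order. Then $v=\theta u+(1-\theta)w$, where $0\le\theta\le1$ and*

$$b\,\theta\,\dot d(u)=a\,(1-\theta)\,\dot d(w).\tag{10}$$

**Proof.** Lemma 3.2(b), with the weights $a+\varepsilon$ and $b-\varepsilon$, gives

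$$v=\theta_1T_{a/(a+\varepsilon)}u+\theta_2T_{b/(b-\varepsilon)}w+\theta_3T_{b/(b-\varepsilon)}q+\rho e,$$

where the coefficients are nonnegative, depend on $\varepsilon$, and satisfy $\theta_1+\theta_2+\theta_3=1$. Applying $d$ yields

$$0=\varepsilon\Big(\frac{\theta_2\dot d(w)}b-\frac{\theta_1\dot d(u)}a\Big)+O(\varepsilon^2)+\theta_3\big(d(q)+O(\varepsilon)\big)+\rho.$$

Hence $\theta_3$ and $\rho$ tend to $0$ with $\varepsilon$. So $v=\theta u+(1-\theta)w$, and $\theta_1\to\theta$ because $u\ne w$. The last two terms of the identity are nonnegative. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ from both sides gives (10). $\square$

The choice $q=w+e$ covers the sum of two points. When $\dot d(u)\dot d(w)>0$, we denote by $m_s(u,w)$ the point determined by (10) for $a=s$, $b=\bar s$. It equals $su+\bar sw$ if $\dot d(u)=\dot d(w)$.

**Lemma 5.3.** *Let $u\neq w$ be points of $\partial H$ with $\dot d(u)\dot d(w)>0$, let $d(q)>0$ and $0<s<1$. Suppose that there are sets $K_n\in\mathcal K$ contained in $H$ and points $u_n\to u$ such that*

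$$T_{2s}u_n\in T_sK_n\oplus T_s[w,q]_+.\tag{11}$$

*Then $v=m_{1/2}(u,w)$ satisfies $m_s(u,v)\in T_su\oplus T_{\bar s}v$.*

**Proof.** Lemma 5.1 with $r=s$, followed by Lemma 5.2, gives $T_{2s}v\in T_s[w,q]_+\oplus T_su$. We have $v\ne u$ and $\dot d(v)\ne0$. Apply Lemma 5.1 to this relation, with constant sequences and $r=\bar s$. It shows that $T_su\oplus T_{\bar s}v$ meets $\partial H$, and Lemma 5.2 identifies the point of contact. $\square$

**Proposition 5.4.** *Assume one of the following:*

- *$\gamma>0$, the type is* (I), *and $Y\ne\{0\}$;*
- *$\gamma>0$, the type is* (II), *and $\dim Y\ge2$;*
- *$\gamma<0$ and $Z\ne\{0\}$.*

*Then* (P) *holds and $|\gamma|=1$.*

**Proof.** Write $v=w+k$, with $w=(y,z,\alpha)$ and $k=(\hat y,\hat z,\hat\alpha)\in W$. By Lemma 3.2(c), it suffices to prove (P) for a dense set of pairs $(w,k)$. We shall apply Lemma 5.3 with $u$ equal or close to $w+2k$.

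If $K_n=[w,T_nq]_+$, then Lemma 3.2(a) and convexity show that (11) holds for every point $u_n$ of the segment

$$J_n=[w,\ T_{(n+1)/2}\,q].$$

*Case 1: $\gamma>0$.* We choose $\ell$, and a point $o$ with zero $Y$-component, such that

$$d=0\text{ on } w+\mathbb Rk,\qquad\dot d(w)\ne0,\qquad d(T_to)>0\text{ for } t\ge1.$$

This is done as follows.

- In type (II), we may assume $y,\hat y$ independent. Since $\dot d(w)=\gamma(\kappa-\ell'(y))$, take $\ell'(y)\ne\kappa$, and take $o$ high enough.
- In type (I), we have $\dot d(w)=\gamma(\alpha-\ell'(y))$. If $\dim Y\ge2$, assume $y,\hat y$ independent, and take $\ell'(y)>\alpha$ and $o=(0,z,0)$.
- In type (I) with $\dim Y=1$, assume that $\hat y\ne0$ and that $(y,\alpha)$ is not a multiple of $(\hat y,\hat\alpha)$. Then $\dot d(w)\ne0$. As $Z\ne\{0\}$, we may take $\ell'$ nonzero on $Z$, and then $o\in\{0\}\times Z\times\{0\}$ with $d(o)>0$.

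Put $q=o+k$. Since $T_t'k=t^\gamma k$, the function $\dot d$ is constant on $w+\mathbb Rk$, and $K_n=[w,T_nq]_+\subset H$. Moreover $t^{-\gamma}T_tq\to k$ as $t\to\infty$, so there are $u_n\in J_n$ converging to $u=w+2k$. Lemma 5.3 gives (P).

*Case 2: $\gamma<0$, in type* (I) *or with $\kappa=0$.* Here $T_t$ is linear. It is the identity on $W$, and the multiplication by $t^\gamma$ on a nonzero complementary subspace $U\subset Y\times\{0\}\times\mathbb R$. Write $w=w_0+w_1$ with $w_0\in W$ and $w_1\in U$. We may assume $w_1\ne0$ and $\hat z\ne0$.

Let $M>2$ and $o=w_0+Mk$. Since $k\notin\operatorname{span}(w_1,e)$, we can choose $\ell$ with $d(w)=d(o)=0$ and $d'(w_1)\ne0$. Let $q=o\pm w_1$, with the sign for which $d(q)>0$. Then $T_tq\in H$, and $T_tq\to o$ as $t\to\infty$. So the point

$$u=w+\tfrac2M(o-w)$$

is a limit of points $u_n\in J_n$. It satisfies $\dot d(u)=(1-\frac2M)\dot d(w)\ne0$, and Lemma 5.3 applies. As $M\to\infty$, $u$ tends to $w+2k$ and $\dot d(u)/\dot d(w)$ tends to $1$. We obtain (P) from Lemma 3.2(c).

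*Case 3: $\gamma<0$, in type* (II) *with $\kappa>0$.* Assume $\hat z\ne0$. Choose $\ell$ independent of the $Y$-variable, with $d=0$ on $w+\mathbb Rk$. Then $\dot d$ is the nonzero constant $\kappa\gamma$. Put

$$o_n=(0,z,\alpha)+nk,\qquad K_n=[w,o_n]_+\subset H,\qquad q=w+e.$$

As $\varepsilon\to0$, the point $T_\varepsilon o_n$ rises vertically to infinity. So any $g\in\mathcal D$ satisfies $g\prec T_\varepsilon o_n$ for small $\varepsilon$. If $f\prec T_sK_n$, Lemma 3.2(a) then gives $T_{s+\varepsilon}o_n\in\operatorname{epi}(f\oplus g)$. Letting $\varepsilon\to0$, we get $T_so_n\in T_sK_n\oplus T_sw$.

Thus (11) holds on the segment $[w,T_{1/2}o_n]$. These segments contain points converging to $u=w+2k$, and Lemma 5.3 gives (P).

*The exponent.* In type (II) with $Y=\{0\}$, we have $|\gamma|=1$ by normalization. In the other cases, (P) gives $v\in T_{1/2}(v+k)\oplus T_{1/2}(v-k)$. Lemma 3.2(b), with the weights $\frac14$ and $\frac34$, yields

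$$v=\theta\,T_2(v+k)+(1-\theta)\,T_{2/3}(v-k)+\rho e,\qquad0\le\theta\le1,\ \rho\ge0.\tag{12}$$

Take $k\ne0$ of height zero in $W$. In type (I) take $v=\pm e$, and in type (II) take $v=(y,0,0)$ independent of $k$. Put $\mu=\frac12\big((\frac12)^{|\gamma|}+(\frac32)^{|\gamma|}\big)$.

If $\gamma>0$, the component of (12) along $k$ gives $\theta\,2^\gamma=(1-\theta)(\frac23)^\gamma=1/(2\mu)$. If $\gamma<0$, it gives $\theta=\frac12$. Set $\lambda=1/\mu$ in the first case and $\lambda=\mu$ in the second. The component along $v$ gives $y=\lambda y$ in type (II), and $\pm1\ge\pm\lambda$ in type (I). Hence $\mu=1$. Since $t\mapsto t^{|\gamma|}$ is strictly convex or strictly concave when $|\gamma|\ne1$, we conclude that $|\gamma|=1$. $\square$

The remaining configurations require an inequality, which will be supplied by the other side.

**Proposition 5.5.** *If $|\gamma|=1$ and $f\oplus g\ge f\boxplus g$ for all $f,g\in\mathcal D$, then* (P) *holds.*

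**Proof.** If $W=\{0\}$, then (P) is Lemma 3.2(a). In view of Proposition 5.4, two cases remain: $\gamma=1$ with $Z\ne\{0\}$, and $\gamma=-1$ in type (II) with $Z=\{0\}$. We prove (P) at a point $w=(y,z,\alpha)$, for $k\in W$.

- If $\gamma=1$, let $F=Y\times\{z\}\times\mathbb R$ and choose $\zeta\in Z\setminus\{0\}$.
- If $\gamma=-1$, we may assume $y\ne0$. Let $F=\{\lambda y:\lambda>0\}\times\mathbb R$ and choose $\zeta\in Y$ independent of $y$.

Call $K=[v_1,v_2]_+$ *transversal at $u$* if $K\cap F=[u]_+$ and, when $\gamma=-1$, the projection of $K$ on $E$ does not contain $0$.

*Step 1. If $K$ is transversal at $u$ and $v\in F$, then $K\oplus T_rv$ and $T_rv\oplus K$ are contained in $[u^r]_+$, where $u^r\to u$ as $r\to0$.*

Put

$$f_n(x)=\min_{(x',\alpha')\in K}\big(\alpha'+n\|x-x'\|^2\big)-\tfrac1n,$$

and define $g_n$ likewise from $T_rv$. These functions belong to $\mathcal D$, increase with $n$, and satisfy $f_n\prec K$ and $g_n\prec T_rv$. A point $(x,\beta)$ of either sum satisfies $(f_n\boxplus g_n)(x)\le\beta$ for all $n$. Take minimizers within $1/n$ in the formula for $\boxplus$.

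If $\gamma=1$, the corresponding values of $f_n$ and $g_n$ are bounded. So the arguments of $g_n$ converge to the projection of $T_rv$, and $x$ has $Z$-component $z$. The arguments of $f_n$ then converge to the projection of a point of $K\cap F$. Passing to the lower limit in (1) or (2), we get $(x,\beta)\in[u^r]_+$, where

$$u^r=(y_u+ry_v,\ z,\ \alpha_u+r\alpha_v)\ \text{ in type (I)},\qquad u^r=(y_u+ry_v,\ z,\ \alpha_u)\ \text{ in type (II)}.$$

If $\gamma=-1$, there are weights $\sigma_n$ for which $\sigma_nf_n(x/\sigma_n)$ and $\bar\sigma_ng_n(x/\bar\sigma_n)$ are bounded. Since $f_n(0)$ and $g_n(0)$ tend to infinity, $x\ne0$. As $f_1$ and $g_1$ are supercoercive, a subsequence of $\sigma_n$ converges to some $\sigma\in(0,1)$. We obtain $x=\bar\sigma y_v/r=\sigma y_u$. Writing $y_v=\lambda y_u$, we have $\sigma=\lambda/(\lambda+r)$, and (3) gives $(x,\beta)\in[u^r]_+$, where

$$u^r=\big(\sigma y_u,\ \sigma\alpha_u+\bar\sigma(\alpha_v-\kappa\log r)+\kappa\eta(\sigma)\big).$$

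In all cases $u^r\to u$.

*Step 2. If $K,L$ are transversal at $u_1,u_2$, then $F\cap(K\oplus L)\subset u_1\oplus u_2$.*

Let $v\in F\cap(K\oplus L)$. Lemma 3.2(d) and Step 1 give $T_{1+2r}v\in u_1^r\oplus u_2^r$. Let $r\to0$ and use Lemma 3.2(c).

*Step 3.* For $0<\varepsilon<s$, put $v_\pm=w\pm(\zeta+sk/\varepsilon)$ and

$$K=[T_{s+\varepsilon}v_+,T_{s-\varepsilon}v_-]_+,\qquad L=T_{\bar s}[v_+,v_-]_+.$$

Both sets are transversal, $L$ at the point $T_{\bar s}w$. By Lemma 3.2(a), $K\oplus L$ contains the segment $[T_{1+\varepsilon}v_+,T_{1-\varepsilon}v_-]$.

For $t>\varepsilon$, the segment $[T_{t+\varepsilon}v_+,T_{t-\varepsilon}v_-]$ meets $F$ at a single point $u(t,\varepsilon)$. Its barycentric weights are $\frac12,\frac12$ if $\gamma=1$, and $(t\pm\varepsilon)/(2t)$ if $\gamma=-1$. Substitution in (I) or (II) gives

$$u(t,\varepsilon)\to T_t\big(w+\tfrac st\,k\big)\qquad\text{as }\varepsilon\to0.$$

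By Step 2, $u(1,\varepsilon)\in u(s,\varepsilon)\oplus T_{\bar s}w$. In the limit, $w+sk\in T_s(w+k)\oplus T_{\bar s}w$. $\square$

## 6. Classification of the Additions

The two sides can now be put together.

**Theorem 6.1.** *Let $X$ be a real Banach space of dimension at least two. An operation $\oplus$ on $\mathcal C(X)$ satisfies* (A1)–(A4) *if and only if there are a decomposition $X=Y\times Z$ into closed subspaces, a number $\kappa\ge0$, and a map $\Phi$ of the form* (8) *such that*

$$\Phi(f\oplus g)=\Phi f\boxplus\Phi g\qquad\text{for all } f,g\in\mathcal C(X).$$

*Here $\boxplus$ is one of the operations* (1)–(4), *and the case $Y=\{0\}$, $\kappa=0$ is excluded in* (2) *and* (3). *In particular, every addition is commutative.*

**Proof.** Sufficiency is Proposition 2.1. Conversely, by Proposition 4.2 we may assume that $(T_t)$ is of type (I) or (II). We show that $\oplus$ is then the corresponding operation $\boxplus$.

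By Remark 4.3, Proposition 5.4 applies on at least one side. In type (I), this is because conjugation exchanges the roles of $Y$ and $Z$, one of which is nonzero. In type (II), choose the side with $\gamma<0$ if $Z\ne\{0\}$, and the side with $\gamma>0$ if $Z=\{0\}$.

Hence $|\gamma|=1$, and (P) holds on that side. By (5), $f\oplus g\le f\boxplus g$ there. By conjugation and Lemma 2.2, the inequality $f\oplus g\ge f\boxplus g$ holds on the other side. Proposition 5.5 now gives (P) on the other side as well, and (5) turns this inequality into an equality. By conjugation again, $\oplus=\boxplus$ on both sides. $\square$

## 7. Some Consequences and Examples

We return to the parallel between the epi-sum and the level sum. As before, $\dim X\ge2$.

**Corollary 7.1.** *Let $\oplus$ be an operation on $\mathcal C(X)$ satisfying* (A1)–(A3). *Assume that translating $f$ by any vector $u$ translates $f\oplus f$ by $2u$. Then either*

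$$(f\oplus g)(x)=(f\underset{e}{+}g)(x+x_0)+c\qquad\text{or}\qquad(f\oplus g)(x)=\inf_{x_1+x_2=x+x_0}\big(f(x_1)\vee_\kappa g(x_2)\big),$$

*with fixed $x_0\in X$, $c\in\mathbb R$ and $\kappa\ge0$. In particular, the level sum is the only addition such that $f\oplus f=f(\cdot/2)$ for all $f$.*

**Proof.** The assumption means that $T_2'(u,0)=(2u,0)$ for all $u$. So (A4) holds, and Theorem 6.1 gives (1) or (2) with $Y=X$. In case (2), the eigenspace of $T_2'$ for the eigenvalue $2$ is $X\times\{0\}$ both before and after the change of coordinates. Hence $\ell$ is constant in (8). Undoing $\Phi$ gives the two formulas, and the last assertion follows by taking $g=f$. $\square$

Rockafellar's list consists of the maximum, the convex hull, and six non-idempotent operations. These six are the sum, the epi-sum, and the four operations of [7], Theorem 5.8. In our notation they are (1) and (4) with $Y=X$ or $Y=\{0\}$, and (2) and (3) with $Y=X$ and $\kappa=0$.

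**Corollary 7.2.** *These six operations are the only additions on $\mathcal C(X)$ which commute with $f\mapsto c\,f\circ A$ for every $c>0$ and every continuous linear automorphism $A$ of $X$.*

**Proof.** They clearly have this property. Conversely, the property makes $T_t$ commute with all the maps $(x,\alpha)\mapsto(Ax,c\alpha)$. Hence $T_t(x,\alpha)=(\lambda_tx,\tau_t\alpha)$ for scalars $\lambda_t,\tau_t$. Comparison with Theorem 6.1 shows that $(T_t)$ is already of type (I), or of type (II) with $\kappa=0$, and that $Y$ or $Z$ is $\{0\}$. The proof of that theorem then applies with $\Phi=\mathrm{id}$. $\square$

We close with examples showing that no hypothesis of Theorem 6.1 can be removed.

*Without* (A1). The operation $2(f\vee g)$ satisfies the other conditions, for any bracketing of the $n$-fold sums.

*Without* (A2). The operation $f+g+\inf f+\inf g-\inf(f+g)$ is associative and has $T_nf=nf$, but it is not the ordinary sum.

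*Without the surjectivity in* (A3). The operation $f+g+\|\cdot\|^2$ satisfies all the other requirements.

*Without the implication in* (A3). The operation $(f+g(0))\vee(g+f(0))$ is associative and order preserving. Its maps $T_nf=f+(n-1)f(0)$ are bijective, but for $n\ge2$ they are not order automorphisms. Thus unique divisibility does not suffice.

*Without* (A4). Let $\mathcal I$ be any lower subset of $\mathcal C(X)$. Define $f\oplus g$ as the convex hull of $\min(f,g)$ if both functions are in $\mathcal I$, as $f\vee g$ if neither is, and otherwise as the one which is not in $\mathcal I$. This operation satisfies (A1)–(A3), with $T_n=\mathrm{id}$.

## References

[1] S. Artstein-Avidan, V. Milman: The concept of duality in convex analysis, and the characterization of the Legendre transform, Ann. of Math. 169 (2009) 661–674.

[2] H. Attouch, H. Brézis: Duality for the sum of convex functions in general Banach spaces, Aspects of Mathematics and its Applications, J. A. Barroso ed., 125–133, North-Holland, Amsterdam, 1986.

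[3] R. J. Gardner, D. Hug, W. Weil: Operations between sets in geometry, J. Eur. Math. Soc. 15 (2013) 2297–2352.

[4] R. J. Gardner, M. Kiderlen: Operations between functions, Comm. Anal. Geom. 26 (2018) 787–855.

[5] A. N. Iusem, D. Reem, B. F. Svaiter: Order preserving and order reversing operators on the class of convex functions in Banach spaces, J. Funct. Anal. 268 (2015) 73–92.

[6] V. Milman, L. Rotem: Characterizing addition of convex sets by polynomiality of volume and by the homothety operation, Commun. Contemp. Math. 17 (2015) 1450022.

[7] R. T. Rockafellar: Convex Analysis, Princeton Univ. Press, Princeton, N.J., 1970.

[8] A. Seeger, M. Volle: On a convolution operation obtained by adding level sets: classical and new results, Rech. Opér. 29 (1995) 131–154.

[9] M. Sion: On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[10] S. Traoré, M. Volle: On the level sum of two convex functions on Banach spaces, J. Convex Anal. 3 (1996) 141–151.
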